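# Partially Observable Markov Games Have Additive Sample Complexity and Multiplicative Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies self-play in weakly revealing partially observable Markov games (POMGs) with $A$ joint actions and $O$ joint observations. Liu, Szepesvári and Jin (2022b) showed that Nash, correlated and coarse correlated equilibria of such games can be learned with regret $AO\sqrt{(A+O)K}$ in $K$ episodes, and hence from $A^2O^2(A+O)/\epsilon^2$ episodes. Here we omit logarithms and polynomial factors in the number of states, the horizon and the inverse revealing constant. Later single-agent analyses reach $\sqrt{AO(A+O)K}$ and $A(A+O)/\epsilon^2$.

Under the original assumption, we prove that $(A+O)/\epsilon^2$ episodes suffice, which is optimal in $A$, $O$ and $\epsilon$. A second algorithm attains regret $\sqrt{AOK}$. We then show that regret cannot be made additive: $\sqrt{AOK}$ admits no polynomial improvement when $A\approx O^\gamma$ with $\gamma\ge1$. In particular, no worst-case $\sqrt K$-regret bound yields the optimal sample complexity through online-to-batch conversion.

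## 1 Introduction

In multi-agent reinforcement learning under partial observability, several players control a hidden state, and each acts on her own observations alone. POMGs are the standard model for such problems. They cannot be learned efficiently in general, but Liu et al. (2022b) identified a tractable class, in which every joint emission matrix has smallest singular value at least $\alpha$. For games with $S$ states and horizon $H$, their main theorem bounds the equilibrium regret of optimistic maximum likelihood estimation (OMLE) by
$$\tilde{\mathcal O}\Big(\mathrm{poly}(H)\,S^2AO\,\alpha^{-2}\sqrt{(S^2A+SO)K}\Big).$$

The expensive parameters are $A=\prod_iA_i$ and $O=\prod_iO_i$, since both grow exponentially with the number of players. The model itself has only about $H(S^2A+SO)$ parameters, because transitions do not involve observations and emissions do not involve actions. Yet all published guarantees known to us for this class multiply $A$ by $O$. This leads to the following question:

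> **Must the cost of learning equilibria grow with the product of the numbers of actions and observations?**

We show that the answer is no for sample complexity and yes for regret. The table omits logarithms and $\mathrm{poly}(S,H,1/\alpha)$ factors.

| | Sample complexity | Regret |
|---|---|---|
| Liu et al. (2022b) | $A^2O^2(A+O)/\epsilon^2$ | $AO\sqrt{(A+O)K}$ |
| Chen et al. (2023a,b), single agent | $A(A+O)/\epsilon^2$ | $\sqrt{AO(A+O)K}$ |
| **This paper, upper bounds** | $(A+O)/\epsilon^2$ | $\sqrt{AOK}$ |
| **Lower bounds (Section 5)** | $(A+O)/\epsilon^2$ | $(AO)^{1/2-o(1)}\sqrt K$ for $A\approx O^\gamma$, $\gamma\ge1$ |

The regret bound loses nothing in $S$ or $\alpha$ against either earlier row. The sample complexity has larger powers of $S$, $H$ and $1/\alpha$ than that of Chen et al. (2023a), so it is an improvement when the joint spaces are large. Like OMLE, our algorithms are not computationally efficient.

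### 1.1 Technical novelty

- **Compressing the action space.** The law of two consecutive observations can be estimated in Frobenius norm at a cost independent of $O$. We show that approximate linear relations among these laws, across actions, extend to the joint laws with the entire past. The costly estimation can then use a single design over actions, of dimension at most $S^2$.
- **Local confidence sets.** A likelihood ball has one radius, of order $A+O$, and the usual analysis charges it to every observation-action pair. We construct a forecaster against which each pair is tested with radius $\tilde{\mathcal O}(S)$.
- **Hardness from forced mixing.** In our hard games, low regret forces a player to sample the edges of a dense graph almost uniformly. A recursively built induced matching then hides a profitable deviation from her samples.

### 1.2 Related works

**Revealing POMDPs.** Jin et al. (2020) and Liu et al. (2022a) introduced the revealing conditions and the operator decomposition that we use. Chen et al. (2023a) sharpened the analysis and obtained sample complexity $\tilde{\mathcal O}(\mathrm{poly}(H)S^2A(S^2A+SO)/(\alpha\epsilon)^2)$. The regret bound of Chen et al. (2023b), translated to the present assumption, is $\tilde{\mathcal O}(\mathrm{poly}(H)\sqrt{S^3AO(O+SA)K}/\alpha)$. They also prove a sample lower bound of order $A\sqrt O$ under an $\ell_1$ revealing condition. That condition allows singular values of order $O^{-1/2}$, so there is no conflict with our result.

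**POMGs.** Our regret algorithm reuses the optimistic equilibrium subroutine of Liu et al. (2022b). Chen et al. (2022) learn equilibria of Markov games by estimating the model under all policies, and Liu et al. (2023) explore where plausible models disagree most. We use both ideas. Other work studies general information structures (Altabaa and Yang, 2024), policy regret against adaptive opponents (Arora, 2026), and potential games with decoupled dynamics (Jordan and Kamgarpour, 2026).

**Additive rates.** Lee et al. (2023a) obtain additive bounds when the states are disclosed after each episode. Lee et al. (2023b) obtain them for context-lumpable bandits, by screening all actions and then concentrating on a few. Our first algorithm has the same two-stage outline. Golowich et al. (2022) use spanners over policies, rather than actions, to explore POMDPs.

**Borrowed tools.** Our forecaster uses defensive forecasting (Vovk et al., 2005), with tests in the spirit of multicalibration (Hébert-Johnson et al., 2018). Random projections and instrumental variables for predictive states appear in Hamilton et al. (2014) and Hefny et al. (2015). The regret lower bound starts from the graphs of Ruzsa and Szemerédi (1978), which also hide information in streaming lower bounds (Goel et al., 2012). As in Chen et al. (2023b), we compare mixtures by the second-moment method.

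## 2 Preliminary

A POMG has $n$ players, horizon $H$ and $S$ states. Its joint action and observation spaces are $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal O=\prod_i\mathcal O_i$, of sizes $A$ and $O$. A model $\theta$ consists of an initial distribution and column-stochastic matrices $\mathbb O_h\in\mathbb R^{O\times S}$ and $\mathbb T_{h,a}\in\mathbb R^{S\times S}$.

At step $h$, the state $s_h$ emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$. Player $i$ sees $o_{i,h}$, receives a known reward $r_{i,h}(o_{i,h})\in[0,1]$, and chooses $a_{i,h}$. The next state is drawn from $\mathbb T_{h,a_h}(\cdot\mid s_h)$. A star marks the true model.

A deterministic policy of a player maps her own history to an action. A *profile* $\mu=(\mu_1,\dots,\mu_n)$ lists one such policy per player. A *joint policy* $\pi$ is a distribution over profiles. We write $P^\mu_\theta$ for the law of the joint trajectory, $V_i^\mu(\theta)$ for the expected total reward of player $i$, and $V_i^\mu=V_i^\mu(\theta^\star)$. Then
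$$|V_i^\mu(\theta)-V_i^\mu|\le H\|P_\theta^\mu-P_\star^\mu\|_1. \tag{1}$$

### 2.1 Learning objectives

Define
$$\mathrm{gap}(\pi)=\max_i\max_{\phi}\ \mathbb E_{\mu\sim\pi}\big[V_i^{\phi(\mu_i),\mu_{-i}}-V_i^\mu\big].$$
For correlated equilibria (CE), $\phi$ ranges over all maps from the deterministic policies of player $i$ to themselves. For coarse correlated equilibria (CCE), it ranges over constant maps. For Nash equilibria, $\phi$ is constant and $\pi$ must be a product distribution. An $\epsilon$-equilibrium has gap at most $\epsilon$.

In episode $k$ of self-play, the learner selects $\pi^k$, draws $\mu^k\sim\pi^k$, and sees the resulting joint trajectory. Its regret is $\mathrm{Regret}(k)=\sum_{t\le k}\mathrm{gap}(\pi^t)$.

## 3 Weakly Revealing POMGs

Our only assumption is that of the main theorem of Liu et al. (2022b).

**Assumption 1.** $O\ge S$, and $\sigma_S(\mathbb O_h^\star)\ge\alpha$ for all $h$, where $\alpha\in(0,1]$ is known.

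We adopt two conventions, which Appendix A justifies.

- The true model lies in a known finite class $\Theta$. All members satisfy Assumption 1, and $\log|\Theta|=\tilde{\mathcal O}(H(S^2A+SO))$.
- Episodes have dummy steps $0$ and $H+1$. At these steps the state is $1$, and all models share the same emission matrix.

We write $\bar H=H+1$, $\kappa=4\sqrt S/\alpha$ and $D_{h,o}=\mathrm{diag}(\mathbb O_h(o\mid\cdot))$. The joint history through step $h$ is $\tau_h$. The joint action that $\mu$ takes on next seeing $o$ is $\mu(\tau_{h-1},o)$.

## 4 Learning Equilibria with Self-play

### 4.1 Additive sample complexity

**Algorithm description.** The *experiment* $(\mu,h,a)$ follows $\mu$ before step $h$, plays the fixed joint action $a$ from then on, and records $(\tau_{h-1},o_h,o_{h+1})$. It is itself a profile, so the players need not communicate during the episode. In model $\theta$, the law of $(o_{h+1},o_h)$ is the matrix
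$$W_a^\theta=\mathbb O^\theta_{h+1}\,\mathbb T^\theta_{h,a}\,\mathrm{diag}(d^\theta)\,(\mathbb O_h^\theta)^\top, \tag{2}$$
where $d^\theta$ is the law of $s_h$ under $\mu$. As $a$ varies, these matrices span a space of dimension at most $S^2$.

We use the theorem of Kiefer and Wolfowitz (1960). If finitely many vectors $x_a$ span a space of dimension $r$, there is a distribution $\nu$ such that $\Sigma=\mathbb E_{a\sim\nu}x_ax_a^\top$ is invertible on that space and $\max_ax_a^\top\Sigma^{-1}x_a\le r$. Such a $\nu$ is an *optimal design*.

> **Algorithm 1 (Survey-and-Focus).** Start with $\mathcal B=\Theta$. For rounds $k=1,\dots,R$:
>
> 1. Set $\mathcal B^k=\mathcal B$. Choose a profile $\mu^k$ maximizing $\max_{\theta,\theta'\in\mathcal B^k}\|P_\theta^\mu-P_{\theta'}^\mu\|_1$.
> 2. For $h=0,\dots,H$:
>    - *Survey.* For each $a$, run $(\mu^k,h,a)$ for $n_0$ episodes, and let $\hat W_a$ be the empirical law of $(o_{h+1},o_h)$. Delete from $\mathcal B$ every $\theta$ with $\max_a\|W_a^\theta-\hat W_a\|_F>\zeta$.
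>    - *Focus.* Pick any $\tilde\theta\in\mathcal B$ and an optimal design $\nu_{k,h}$ for $\{W_a^{\tilde\theta}\}_a$. Run $(\mu^k,h,a)$ for $n_1$ episodes, each with a fresh $a\sim\nu_{k,h}$.
> 3. Delete from $\mathcal B$ every $\theta$ whose log-likelihood on all focus records so far is more than $\beta$ below the maximum over $\Theta$.
>
> Output any $\hat\theta\in\mathcal B$.

The parameters are set in Appendix B. Up to logarithms, $R$ and $n_0$ do not depend on $A$ or $O$, while $n_1$ is linear in them.

**Theoretical guarantees.**

**Theorem 1 (Model estimation).** Under Assumption 1, for any $\eta,\delta\in(0,1)$, Algorithm 1 uses
$$\tilde{\mathcal O}\Big(\Big(\frac{S^8H^4A}{\alpha^4}+\frac{S^6H^3O}{\alpha^2}\Big)\frac1{\eta^2}\Big)$$
episodes. With probability at least $1-\delta$, its output satisfies $\max_\mu\|P_{\hat\theta}^\mu-P_\star^\mu\|_1\le\eta$.

By (1), every gap in $\hat\theta$ is then within $2H\eta$ of the true gap. Taking $\eta=\epsilon/(2H)$ gives the following.

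**Corollary 2 (Sample complexity).** With probability at least $1-\delta$, after
$$\tilde{\mathcal O}\Big(\Big(\frac{S^8H^6A}{\alpha^4}+\frac{S^6H^5O}{\alpha^2}\Big)\frac1{\epsilon^2}\Big)$$
episodes, every Nash equilibrium, CE or CCE of $\hat\theta$ is an $\epsilon$-equilibrium of the same kind in the true game. This holds for all reward functions simultaneously.

### 4.2 Regret

**Algorithm description.** Draw $\Psi\in\{\pm d^{-1/2}\}^{d\times O}$ with independent uniform signs, where $d=\lceil C(S+\log(H/\delta))\rceil$ and $C$ is a large absolute constant. Its columns $\psi(o)$ are unit vectors. Put $M_h^\theta=\Psi\mathbb O_h^\theta$, and let $\Theta_\Psi$ consist of the $\theta\in\Theta$ with $\sigma_S(M_h^\theta)\ge\alpha/2$ for all $h$. For $y=(y_1,y_2)\in\mathcal O^2$ and $\theta\in\Theta_\Psi$, define
$$X_o(y)=\begin{pmatrix}\psi(y_1)\\ \mathbf 1\{y_1=o\}\psi(y_2)\end{pmatrix},\qquad F_h^\theta(o,a)=\frac1\kappa\Big[\,\mathbb T^\theta_{h,a}D^\theta_{h,o}(M_h^\theta)^\dagger,\ \ -(M_{h+1}^\theta)^\dagger\Big].$$
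For the true model and $a=\mu(\tau_{h-1},o)$, the vector $F^\star_h(o,a)X_o(o_h,o_{h+1})$ has mean zero given $\tau_{h-1}$. We test this identity against forecasts.

The forecast $P_{t,h}$ is a distribution for $(o_h^t,o_{h+1}^t)$, constructed in Appendix C.1. Write
$$P_{t,h}(o)=P_{t,h}(y_1=o),\qquad z_{t,h}(o)=\mathbb E_{P_{t,h}}X_o,\qquad a_{t,h}(o)=\mu^t(\tau^t_{h-1},o).$$
Let $\mathcal P=\{2^{-j}:0\le j\le\lceil\log_2O\rceil\}$. Let $p_h^\theta(o)$ be the least element of $\mathcal P$ that is at least $\max_s\mathbb O_h^\theta(o\mid s)$.

> **Algorithm 2 (Forecast-Equilibrium).** For episodes $k=1,\dots,K$:
>
> 1. Let $\mathcal B^k$ consist of the $\theta\in\Theta_\Psi$ such that, for all $h,o,a$ and $\sigma\in\{\pm1\}^S$,
> $$\sum_{t<k:\ a_{t,h}(o)=a}\frac{\big(\sigma^\top F_h^\theta(o,a)\,z_{t,h}(o)\big)^2}{p_h^\theta(o)+P_{t,h}(o)}\le\beta_{\rm loc}. \tag{3}$$
> 2. Let $\pi^k$ be an equilibrium, of the desired kind, of the normal-form game with payoffs $\bar V_i^\mu=\max_{\theta\in\mathcal B^k}V_i^\mu(\theta)$.
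> 3. Draw $\mu^k\sim\pi^k$, play it, and compute $P_{k,0},\dots,P_{k,H}$.

The radius $\beta_{\rm loc}$ is $\tilde{\mathcal O}(S)$. Either algorithm acts arbitrarily if its set of models becomes empty.

**Theoretical guarantees.**

**Theorem 3 (Regret).** Under Assumption 1, for each of Nash, CE and CCE, with probability at least $1-\delta$ Algorithm 2 satisfies
$$\mathrm{Regret}(k)\le\tilde{\mathcal O}\Big(\frac{H^2}{\alpha}\sqrt{\big(S^4AO+HS^3A+HS^2O\big)k}\Big)\qquad\text{for all }k\le K.$$

Apart from powers of $H$, this improves the bound of Liu et al. (2022b) by the factor $\sqrt{AO(S^2A+SO)}/\alpha$. It improves that of Chen et al. (2023b) by the factor $\sqrt{A+O/S}$.

## 5 Statistical Hardness

### 5.1 Sample complexity

Part (a) below follows from classical lower bounds and shows that Corollary 2 is optimal in $A$, $O$ and $\epsilon$. Part (b) shows that the factor $\alpha^{-4}$ is needed for the guarantee of Theorem 1.

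**Proposition 4.**

(a) There are absolute constants $\epsilon_0,\delta_0>0$ such that the following holds for $A\ge2$, $O\ge3$ and $\epsilon\le\epsilon_0$. Finding an $\epsilon$-equilibrium with probability $1-\delta_0$ requires $\Omega((A+O)/\epsilon^2)$ episodes, even with one player, $S=H=2$ and $\alpha=1/2$.

(b) Let $\alpha\le1/2$, let $\eta\le1/16$, and let $O\ge2\alpha^{-4}+2$ be even. Achieving the accuracy of Theorem 1 with probability $0.9$ requires $\Omega(A/(\alpha^4\eta^2))$ episodes, even with two players and $S=H=2$.

### 5.2 Regret

**Theorem 5.** Fix $\gamma\ge1$ and $\eta>0$. There is a horizon $H$ such that, for infinitely many integers $X$ and every $K\ge X^{12\gamma}$, some finite family of three-player POMGs has the following properties.

- Every member satisfies Assumption 1 with $\alpha=1/3$, and
$$S\le X^\eta,\qquad X\le O\le X^{1+\eta},\qquad X^\gamma\le A\le X^{\gamma+\eta}.$$
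- Every algorithm has, on some member and with probability at least $1/10$,
$$\mathrm{Regret}(K)\ge X^{(1+\gamma)/2-\eta}\sqrt K\ \ge\ X^{-2\eta}\sqrt{AOK}.$$

This holds for each of Nash, CE and CCE.

Since $\eta$ is arbitrary, no algorithm has regret $\tilde{\mathcal O}(\mathrm{poly}(S,H,1/\alpha)(A+O)^{1-c}\sqrt K)$ for a constant $c>0$. We do not determine the optimal regret when $O$ is polynomially larger than $A$, nor the optimal powers of $S$ and $H$. We also do not treat multi-step revealing games.

## Appendix A: Notations and Basic Facts

The proofs below have failure probability at most a constant times $\delta$; rescaling $\delta$ gives the stated results. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Finite class.** Round each probability vector of $\theta^\star$ to a probability vector with entries in $\frac1N\mathbb Z$, changing each entry by at most $1/N$. Singular values of the emission matrices move by at most $O/N$. Every trajectory law moves by at most $2HO/N$ in $\ell_1$.

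Let $K$ be the total number of episodes, and take $N\ge4H^2OK/(\alpha\delta\eta)$, with $\eta=1$ for Theorem 3. The two models then give laws of the entire interaction within total variation $\delta$. For a fixed interaction, the regrets differ by at most $1$ and the estimation errors by at most $\eta/2$.

It therefore suffices to analyze the rounded model, with $\alpha$ and $\eta$ halved. Let $\Theta$ be the set of grid models satisfying Assumption 1 with the halved $\alpha$. Since $K$ depends on $N$ only through $\log N$, a polynomially large $N$ suffices.

**Dummy steps.** Identify the states with $S$ of the observations, and let steps $0$ and $H+1$ emit the state. Step $0$ starts in state $1$ and moves to the initial distribution under every action. Step $H$ moves to state $1$. Profiles take a fixed action at step $0$ and otherwise ignore it.

**Operator decomposition.** For every model and every $x\in\mathbb R^S$,
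$$\sum_o\max_a\|\mathbb T_{h,a}D_{h,o}x\|_1\le\sum_o\|D_{h,o}x\|_1=\|x\|_1. \tag{4}$$
Let $b_h$ be the true posterior of $s_h$ given $\tau_{h-1}$. Let $\mathbb E_\mu$ denote expectation under $\mu$ in the true model. The next lemma is the standard telescoping argument (Jin et al., 2020; Liu et al., 2022a; Chen et al., 2023a).

**Lemma 6.** Let $G_h$ be any left inverse of $\mathbb O_h^\theta$, and put
$$E_h^\theta(o,a)=\mathbb T^\theta_{h,a}D^\theta_{h,o}\,G_h\mathbb O_h^\star-G_{h+1}\mathbb O^\star_{h+1}\,\mathbb T^\star_{h,a}D^\star_{h,o}.$$
Then, for every profile $\mu$,
$$\|P_\theta^\mu-P_\star^\mu\|_1\le\sum_{h=0}^H\mathbb E_\mu\sum_o\big\|E_h^\theta\big(o,\mu(\tau_{h-1},o)\big)b_h\big\|_1.$$

*Proof.* Along a trajectory consistent with $\mu$, put $B_h=\mathbb T_{h,a_h}D_{h,o_h}$. The trajectory has probability $\mathbf 1^\top B_H\cdots B_0e_1$. Since $G_h\mathbb O_h^\star=I$ for $h\in\{0,H+1\}$,
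$$B^\theta_H\cdots B^\theta_0-B^\star_H\cdots B^\star_0=\sum_{h=0}^HB^\theta_H\cdots B^\theta_{h+1}\,E_h^\theta(o_h,a_h)\,B^\star_{h-1}\cdots B^\star_0.$$
Apply this to $e_1$, take $\ell_1$ norms, and sum over trajectories. In term $h$, remove the factors $B^\theta_H,\dots,B^\theta_{h+1}$ in turn using (4). Finally, $B^\star_{h-1}\cdots B^\star_0e_1=P^\mu_\star(\tau_{h-1})\,b_h$. ∎

## Appendix B: Proof of Theorem 1

Let $C$ be a large absolute constant. Put $\lambda=\eta^2/(24\bar HS^2\kappa^2)$, and let $R$ be the least positive integer with $2^R>(1+R/\lambda)^{S\bar H}$. Then $R=\tilde{\mathcal O}(SH)$. Set
$$\beta=\log\frac{|\Theta|}\delta,\quad n_1=\Big\lceil\frac{CS^4\beta}{\alpha^2\eta^2}\Big\rceil,\quad\zeta^2=\frac{\alpha^4\eta^2}{CS^6R\bar H},\quad n_0=\Big\lceil\frac{C\log(2AR\bar H/\delta)}{\zeta^2}\Big\rceil.$$
The algorithm uses $R\bar H(An_0+n_1)$ episodes, which is within the stated bound.

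In this appendix, take $G_h=(\mathbb O_h^\theta)^\dagger$, so that $\|G_hx\|_1\le\frac{\sqrt S}\alpha\|x\|_2$. Define the seminorm
$$\mathcal N_h^\theta(b)=\sum_o\max_a\|E_h^\theta(o,a)b\|_1.$$
By (4), $\mathcal N_h^\theta(b)\le\kappa\|b\|_1$.

The proof has three steps. We record what the data guarantee, bound $\mathcal N_h^\theta$ under the explored profiles, and extend the bound to all profiles.

### B.1 Step 1: concentration

An empirical distribution of $n_0$ independent samples has expected $\ell_2$ error at most $n_0^{-1/2}$. By McDiarmid's inequality, the error exceeds $n_0^{-1/2}+x$ with probability at most $e^{-n_0x^2}$. So with probability $1-\delta$, every survey has $\max_a\|\hat W_a-W_a^\star\|_F\le\zeta$.

Write $\mathsf H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $J_a^\theta$ be the law of the record of $(\mu^t,h,a)$, and put
$$\mathsf h_{t,h}(\theta)^2=\mathbb E_{a\sim\nu_{t,h}}\mathsf H^2(J_a^\theta,J_a^\star).$$
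Let $\mathcal L_\theta$ be the running likelihood ratio of $\theta$ to $\theta^\star$ on the focus records. It is a supermartingale. So is $\sqrt{\mathcal L_\theta}\exp(\frac12\sum\mathsf h^2)$, where the sum has one term per focus episode, because $\sum\sqrt{pq}=1-\mathsf H^2(p,q)/2$.

By Ville's inequality and a union bound, with probability $1-2\delta$ both processes stay at most $e^\beta$ for all $\theta$. Hence $\theta^\star$ is never deleted. Each $\theta\in\mathcal B^k$ has $\mathcal L_\theta\ge e^{-\beta}$ at the end of round $k-1$, so
$$\sum_{t<k}\sum_h\mathsf h_{t,h}(\theta)^2\le3\beta/n_1. \tag{5}$$
We work on these events from now on.

### B.2 Step 2: from the design to all actions

**Lemma 7.** For $\theta\in\mathcal B^k$, $t<k$ and every $h$,
$$\mathbb E_{\mu^t}\mathcal N_h^\theta(b_h)\le\frac{\sqrt S}\alpha\Big(4S\,\mathsf h_{t,h}(\theta)+\frac{8S^2\zeta}\alpha\Big).$$

*Proof.* Fix $t$ and $h$, and abbreviate $\nu=\nu_{t,h}$, $\mathsf h=\mathsf h_{t,h}(\theta)$ and $\tau=\tau_{h-1}$. With $x_a=W_a^{\tilde\theta}$, the coefficients $c(a,a')=x_{a'}^\top\Sigma^{-1}x_a$ of the design satisfy
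$$W_a^{\tilde\theta}=\mathbb E_{a'\sim\nu}\big[c(a,a')W_{a'}^{\tilde\theta}\big],\qquad\mathbb E_{a'\sim\nu}\,c(a,a')^2\le S^2.$$

*The relations extend to the past.* Let $\vartheta\in\{\theta,\theta^\star\}$. Both $\vartheta$ and $\tilde\theta$ passed the survey, so their matrices are within $2\zeta$ of each other. Hence
$$\big\|W_a^\vartheta-\mathbb E_\nu[c(a,a')W_{a'}^\vartheta]\big\|_F\le2\zeta(1+S)\le4S\zeta.$$
By (2), the matrix inside the norm is $U_a\,\mathrm{diag}(d^\vartheta)(\mathbb O_h^\vartheta)^\top$, where
$$U_a=\mathbb O^\vartheta_{h+1}\big(\mathbb T^\vartheta_{h,a}-\mathbb E_\nu[c(a,a')\mathbb T^\vartheta_{h,a'}]\big).$$
Assumption 1 gives $\|U_a\mathrm{diag}(d^\vartheta)\|_F\le4S\zeta/\alpha$. In particular, $d^\vartheta(s)\|U_ae_s\|_2\le4S\zeta/\alpha$ for all $s$ and $a$.

View $J_a^\vartheta(\tau,o)$ as a vector indexed by $o_{h+1}$. By the Markov property,
$$J_a^\vartheta(\tau,o)-\mathbb E_\nu[c(a,a')J_{a'}^\vartheta(\tau,o)]=\sum_sP^{\mu^t}_\vartheta(\tau,s_h=s,o_h=o)\,U_ae_s.$$
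The weights on the right do not depend on $a$, and their sum over $(\tau,o)$ is $d^\vartheta(s)$. Therefore
$$\sum_{\tau,o}\max_a\big\|J_a^\vartheta(\tau,o)-\mathbb E_\nu[c(a,a')J_{a'}^\vartheta(\tau,o)]\big\|_2\le\sum_sd^\vartheta(s)\max_a\|U_ae_s\|_2\le\frac{4S^2\zeta}\alpha. \tag{6}$$

*The two models agree on the design.* Let $j^\vartheta(\tau,o)=\|J_a^\vartheta(\tau,o)\|_1$. This is the probability of $(\tau,o)$ and does not depend on $a$. Nonnegative vectors satisfy
$$\|p-q\|_2^2\le\|p-q\|_1^2\le2(\|p\|_1+\|q\|_1)\mathsf H^2(p,q).$$
By Cauchy–Schwarz, for every $a$,
$$\big\|\mathbb E_\nu[c(a,a')(J^\theta_{a'}-J^\star_{a'})(\tau,o)]\big\|_2\le S\sqrt{2(j^\theta+j^\star)(\tau,o)\ \mathbb E_\nu\mathsf H^2\big(J_{a'}^\theta(\tau,o),J_{a'}^\star(\tau,o)\big)}.$$
By Cauchy–Schwarz again, the right side sums over $(\tau,o)$ to at most $2S\mathsf h$. Combining this with (6) for both models gives
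$$\sum_{\tau,o}\max_a\|(J_a^\theta-J_a^\star)(\tau,o)\|_2\le2S\mathsf h+8S^2\zeta/\alpha. \tag{7}$$
Also $\|j^\theta-j^\star\|_1\le2\mathsf h$, since $j^\vartheta$ is a marginal of every $J_a^\vartheta$.

*Conclusion.* Write $j^\vartheta(\tau)$ for the vector $j^\vartheta(\tau,\cdot)$. By definition,
$$P_\star^{\mu^t}(\tau)\,E_h^\theta(o,a)b_h=\mathbb T^\theta_{h,a}D^\theta_{h,o}G_h\,j^\star(\tau)-G_{h+1}J_a^\star(\tau,o).$$
The right side vanishes when $(j^\star,J^\star)$ is replaced by $(j^\theta,J^\theta)$. Subtract that zero expression and use (4):
$$\mathbb E_{\mu^t}\mathcal N_h^\theta(b_h)\le\frac{\sqrt S}\alpha\Big(\|j^\theta-j^\star\|_1+\sum_{\tau,o}\max_a\|(J_a^\theta-J_a^\star)(\tau,o)\|_2\Big).$$
The lemma now follows from (7). ∎

### B.3 Step 3: from explored profiles to all profiles

The map $y\mapsto\mathbb E_{\mu^t}|\langle y,b_h\rangle|$ is a seminorm on $\mathbb R^S$. John's ellipsoid theorem, applied modulo its kernel, gives a matrix $\Sigma_{t,h}\succeq0$ with
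$$\|y\|_{\Sigma_{t,h}}\le\mathbb E_{\mu^t}|\langle y,b_h\rangle|\le\sqrt S\,\|y\|_{\Sigma_{t,h}}. \tag{8}$$
Since $b_h$ is a probability vector, $\Sigma_{t,h}\preceq I$. Put
$$\Lambda_{k,h}=\lambda I+\sum_{t<k}\Sigma_{t,h},\qquad u_{k,h}=\mathrm{tr}(\Lambda_{k,h}^{-1}\Sigma_{k,h}).$$

Round $k$ multiplies $\prod_h\det\Lambda_{k,h}$ by at least $1+\sum_hu_{k,h}$. Over all $R$ rounds this product grows by a factor of at most $(1+R/\lambda)^{S\bar H}<2^R$. So some round $k\le R$ has $\sum_hu_{k,h}\le1$. Fix this round and any $\theta\in\mathcal B^k$.

The seminorm $\mathcal N_h^\theta$ is the supremum of the linear forms $\langle y,\cdot\rangle$ with $|\langle y,\cdot\rangle|\le\mathcal N_h^\theta$. Each such $y$ has $\|y\|_\infty\le\kappa$. By (8), it also satisfies
$$\|y\|^2_{\Lambda_{k,h}}\le\Xi_h:=\lambda S\kappa^2+\sum_{t<k}\big(\mathbb E_{\mu^t}\mathcal N_h^\theta(b_h)\big)^2.$$
Hence $\mathcal N_h^\theta(b)\le\sqrt{\Xi_h}\,\|b\|_{\Lambda_{k,h}^{-1}}$. For a standard Gaussian vector $g$, (8) gives
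$$\mathbb E_{\mu^k}\|b_h\|_{\Lambda_{k,h}^{-1}}=\sqrt{\pi/2}\ \mathbb E_g\mathbb E_{\mu^k}\big|\langle\Lambda_{k,h}^{-1/2}g,b_h\rangle\big|\le\sqrt{2Su_{k,h}}.$$
Apply Lemma 6 and Cauchy–Schwarz, followed by Lemma 7 and (5):
$$\|P_\theta^{\mu^k}-P_\star^{\mu^k}\|_1^2\le2S\sum_h\Xi_h\le2\bar HS^2\kappa^2\lambda+\frac{192S^4\beta}{\alpha^2n_1}+\frac{256S^6R\bar H\zeta^2}{\alpha^4}\le\frac{\eta^2}4.$$
Thus any two models in $\mathcal B^k$ are within $\eta$ under $\mu^k$. By the choice of $\mu^k$, they are within $\eta$ under every profile. Both $\hat\theta$ and $\theta^\star$ belong to $\mathcal B^k$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We construct the forecasts, show that the true model passes (3), and then bound the regret.

A $d\times S$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has least singular value at least $\sqrt d-C'(\sqrt S+x)$ with probability $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to $\sqrt d\,\Psi U$, where $U$ is an orthonormal basis of the range of $\mathbb O_h^\star$. It follows that $\theta^\star\in\Theta_\Psi$ with probability $1-\delta$. Fix such a $\Psi$.

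In this appendix, take $G_h=(M_h^\theta)^\dagger\Psi$ in Lemma 6. We fix $h$ and drop it from the notation until the end of Step 3.

Let $y_t=(o_h^t,o_{h+1}^t)$. Let $\mathcal F_t$ be generated by the earlier episodes, $\mu^t$ and $\tau_{h-1}^t$. Let $Q_t^\theta$ be the law of $y_t$ given $\mu^t$ and $\tau^t_{h-1}$ in model $\theta$, chosen arbitrarily if that history is impossible. Put $Q_t=Q_t^{\theta^\star}$.

We record three facts about any $\theta\in\Theta_\Psi$.

**(F1)** We have $\kappa F^\theta(o,a_t(o))\,\mathbb E_{Q_t}X_o=E_h^\theta(o,a_t(o))\,b_h^t$, and this is zero when $\theta=\theta^\star$. Indeed, the two blocks of $\mathbb E_{Q_t}X_o$ are $\Psi\mathbb O_h^\star b_h^t$ and $\Psi\mathbb O^\star_{h+1}\mathbb T^\star_{h,a_t(o)}D^\star_{h,o}b_h^t$.

**(F2)** For every $y$, $\sum_o\max_a\|F^\theta(o,a)X_o(y)\|_1\le1$. This follows from (4) and $\|(M^\theta)^\dagger\psi(\cdot)\|_1\le\kappa/2$.

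**(F3)** For every sign vector $\sigma$, the vector $F^\theta(o,a)^\top\sigma$ lies in
$$\mathcal C_p=\{(u,v)\in\mathbb R^{2d}:\|u\|_2\le p/2,\ \|v\|_2\le1/2\},\qquad p=p^\theta(o).$$
This follows from $\|D^\theta_{h,o}(\mathbb T^\theta_{h,a})^\top\sigma\|_2\le\sqrt S\,p$ and $\|(M^\theta)^\dagger\|\le2/\alpha$. Moreover, $\sum_op^\theta(o)\le2S+1$.

For $f\in\mathcal C_p$ we have $|\langle f,X_o(y)\rangle|\le(p+\mathbf 1\{y_1=o\})/2\le1$. So every distribution $P$ on $\mathcal O^2$ satisfies
$$\mathbb E_P|\langle f,X_o\rangle|\le(p+P(o))/2. \tag{9}$$

### C.1 Step 1: the forecaster

A *test* is a sequence of $\mathcal F_t$-measurable functions $g_t(P,y)\in[-1,1]$ that are continuous in the distribution $P$. Write $\bar g_t(P,y)=g_t(P,y)-\mathbb E_{y'\sim P}\,g_t(P,y')$. We use two families of tests.

- *Global tests.* For each $\theta\in\Theta$,
$$g_t(P,y)=\frac{Q_t^\theta(y)-P(y)}{Q_t^\theta(y)+P(y)+O^{-2}}.$$
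- *Local tests.* For each $o$, each $a$, each $p\in\mathcal P$, and each $f$ in a $\frac1{2K}$-net of $\mathcal C_p$ with at most $(1+4K)^{2d}$ points,
$$g_t(P,y)=-\mathbf 1\{a_t(o)=a\}\,\frac{\mathbb E_P\langle f,X_o\rangle}{p+P(o)}\,\langle f,X_o(y)\rangle.$$

Let $n_{\rm loc}$ be the number of local tests. Give weight $w_j=1/(2|\Theta|)$ to each global test and $w_j=1/(2n_{\rm loc})$ to each local test. Set
$$\beta_{\rm loc}=13\log(4n_{\rm loc}^2\bar H/\delta)+2=\tilde{\mathcal O}(S).$$

Define the wealth $Z_{j,t}=w_j\prod_{s\le t}\big(1+\bar g_{j,s}(P_s,y_s)/8\big)$, and put $\Phi(P,y)=\sum_jZ_{j,t-1}\,\bar g_{j,t}(P,y)$. **The forecast $P_t$ is a distribution with $\Phi(P_t,y)\le0$ for all $y$**, selected without reference to $y_t$.

Such a distribution exists. By Brouwer's theorem, the map
$$P\mapsto\frac{P+\Phi_+(P,\cdot)}{1+\sum_y\Phi_+(P,y)}$$
has a fixed point. At that point, $\Phi_+(P,y)=P(y)\sum_{y'}\Phi_+(P,y')$. If the sum were positive, $\Phi$ would be positive on the whole support of $P$, contradicting $\mathbb E_P\Phi=0$.

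The total wealth therefore never increases, and every $Z_{j,t}$ is at most $1$. For $|x|\le1/4$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$\frac{w_j}{Z_{j,t}}\exp\Big(\frac18\sum_{s\le t}\mathbb E_{Q_s}\big[\bar g_{j,s}-\bar g_{j,s}^2/4\big]\Big)$$
is a supermartingale, where the tests are evaluated at $P_s$. Apply Ville's inequality at level $w_j\delta/\bar H$. With probability $1-\delta$, for all steps $h$, tests $j$ and times $t$,
$$\sum_{s\le t}\mathbb E_{Q_s}\big[\bar g_{j,s}-\bar g_{j,s}^2/4\big]\le8\log\frac{\bar H}{w_j^2\delta}. \tag{10}$$

### C.2 Step 2: accuracy and validity

Take the global test of $\theta^\star$, and let $\chi=\sum_y(Q_t(y)-P_t(y))^2/(Q_t(y)+P_t(y)+O^{-2})$. Then
$$\mathbb E_{Q_t}\bar g=\chi,\qquad\mathbb E_{Q_t}\bar g^2\le2\mathbb E_{Q_t}g^2+2\mathbb E_{P_t}g^2\le2\chi.$$
By Cauchy–Schwarz, $\|Q_t-P_t\|_1^2\le3\chi$. So (10) gives
$$\sum_{t\le K}\|P_t-Q_t\|_1^2\le48\log(4|\Theta|^2\bar H/\delta). \tag{11}$$

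Next we show that $\theta^\star$ satisfies (3). Fix $o$, $a$ and $\sigma$. Put $p=p^\star(o)$ and $f^\star=F^\star(o,a)^\top\sigma$, and let $f$ be the net point of $\mathcal C_p$ nearest to $f^\star$. In an episode with $a_t(o)=a$, write
$$\varphi=\langle f,X_o\rangle,\qquad m=\mathbb E_{P_t}\varphi,\qquad e=\mathbb E_{Q_t}\varphi,\qquad r=p+P_t(o).$$
By (F1), $|e|\le1/K$. By (9), $m^2\le|m|\le r/2$. Since $Q_t(o)\le p$, (9) also gives $\mathbb E_{Q_t}\varphi^2\le p$. The local test has $\bar g=-(m/r)(\varphi-m)$, so
$$\mathbb E_{Q_t}\bar g\ge\frac{m^2}r-\frac1{2K},\qquad\mathbb E_{Q_t}\bar g^2=\frac{m^2}{r^2}\big(\mathbb E_{Q_t}\varphi^2+m^2-2me\big)\le\frac{3m^2}{2r}+\frac1{2K}.$$
The corresponding term of (10) is thus at least $\frac58(m^2/r-1/K)$. Summing over these episodes gives $\sum m^2/r\le\beta_{\rm loc}-1$.

Replacing $f$ by $f^\star$ changes $m$ by at most $1/K$. By (9), it changes $m^2/r$ by at most $1/K$. This proves (3), so $\theta^\star\in\mathcal B^k$ for all $k$.

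### C.3 Step 3: bounding the regret

Let $\theta^t$ maximize $\|P_\theta^{\mu^t}-P_\star^{\mu^t}\|_1$ over $\mathcal B^t$. Put $F_t(o)=F^{\theta^t}(o,a_t(o))$ and $Y_t=\sum_o\|F_t(o)\,\mathbb E_{Q_t}X_o\|_1$, with $Y_t=0$ if $\mathcal B^t$ is empty. By (F2), $Y_t\in[0,1]$ and
$$Y_t\le\|P_t-Q_t\|_1+\sum_o\|F_t(o)z_t(o)\|_1. \tag{12}$$

For each triple $\iota=(o,a,p)$, define
$$\tilde z_t^\iota=\frac{\mathbf 1\{a_t(o)=a\}\,z_t(o)}{\sqrt{p+P_t(o)}},\qquad\Lambda_t^\iota=I+\sum_{s\le t}\tilde z_s^\iota(\tilde z_s^\iota)^\top,\qquad u_t^\iota=\|\tilde z_t^\iota\|^2_{(\Lambda_t^\iota)^{-1}}.$$
We have $u_t^\iota=1-\det\Lambda^\iota_{t-1}/\det\Lambda^\iota_t$ and $\|\tilde z_t^\iota\|_2^2\le4O$. Hence
$$\sum_{t\le K}u_t^\iota\le\log\det\Lambda_K^\iota\le2d\log(1+4OK).$$

Fix $t$ and $o$, and take $\iota=(o,a_t(o),p^{\theta^t}(o))$. Choose $\sigma$ so that $f=F_t(o)^\top\sigma$ satisfies $\langle f,z_t(o)\rangle=\|F_t(o)z_t(o)\|_1$. Then $\|f\|^2_{\Lambda_t^\iota}\le\beta_{\rm loc}+1$. Indeed, the terms $s<t$ are bounded by (3), while the identity matrix and the term $s=t$ contribute at most $1/2$ each, by (F3) and (9). Therefore
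$$\|F_t(o)z_t(o)\|_1\le\sqrt{(\beta_{\rm loc}+1)\big(p^{\theta^t}(o)+P_t(o)\big)\,u_t^\iota}.$$
Sum over $t\le k$ and $o$. By Cauchy–Schwarz and (F3), the total is at most
$$\sqrt{(\beta_{\rm loc}+1)(2S+2)k}\ \sqrt{AO|\mathcal P|\cdot2d\log(1+4OK)}.$$
Together with (11) and (12), this gives
$$\sum_{t\le k}Y_t\le\tilde{\mathcal O}\Big(\sqrt{S^3AOk}+\sqrt{k\log|\Theta|}\Big). \tag{13}$$

It remains to apply the optimism argument of Liu et al. (2022b). Since $\theta^\star\in\mathcal B^t$, we have $\bar V\ge V$. Since $\pi^t$ is an equilibrium for $\bar V$, every permitted deviation of player $i$ has true value at most $\mathbb E_{\mu\sim\pi^t}\bar V_i^\mu$. Restore the index $h$. By (1), Lemma 6 and (F1),
$$\mathrm{gap}(\pi^t)\le H\,\mathbb E_{\mu\sim\pi^t}\max_{\theta\in\mathcal B^t}\|P_\theta^\mu-P_\star^\mu\|_1\le H\kappa\ \mathbb E\Big[\sum_hY_{t,h}\ \Big|\ \text{episodes before }t\Big].$$
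By the Azuma–Hoeffding inequality, replacing the conditional expectations by their realized values costs $\tilde{\mathcal O}(H^2\kappa\sqrt k)$, simultaneously for all $k\le K$. Summing (13) over $h$ proves the theorem. ∎

## Appendix D: Proofs for Statistical Hardness

Notation in each subsection is local.

### D.1 Proof of Proposition 4

**(a)** With one player, an $\epsilon$-equilibrium is an $\epsilon$-optimal policy. By Markov's inequality, a deterministic policy drawn from it is $(\epsilon/\delta_0)$-optimal with probability $1-\delta_0$. We reduce from two problems, at sufficiently small accuracy and constant failure probability.

Finding an $\epsilon$-optimal arm among $A$ Bernoulli arms takes $\Omega(A/\epsilon^2)$ pulls (Mannor and Tsitsiklis, 2004, Theorem 1). This is a fully observed game in which $s_2$ is the reward of the chosen arm.

Learning a binary classifier on $q$ points to excess risk $\epsilon$ takes $\Omega(q/\epsilon^2)$ labeled examples (Anthony and Bartlett, 1999, Theorem 5.2). Take $q=O-2$ and let $s_1$ be the label. With probability $1/2$ the observation is the label itself, which ensures $\sigma_2\ge1/2$. Otherwise it is a point drawn conditionally on the label.

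The action guesses the label, with surplus actions acting as duplicates. The state $s_2$ is observed and pays $1$ for a correct guess. One labeled example simulates one episode, and an $\epsilon$-optimal deterministic policy has excess risk at most $2\epsilon$.

**(b)** Write $O=2q+2$. The first player has $A$ actions and sees nothing. The second has one action and sees the observations. The states are $\pm1$, and $s_1$ is uniform.

At step $h$, with probability $1/2$ the observation is a sign of mean $2\alpha s_h$. These two rows of $\mathbb O_h$ have singular values $1/2$ and $\alpha$. Otherwise the observation is $(i,s_h\sigma_h(i))$, where $i\in[q]$ is uniform and $\sigma_h\in\{\pm1\}^q$ is a fixed code.

In the null model, $s_2$ is an independent uniform sign. In an alternative model, it has mean $16\eta s_1\mathbf 1\{a=a^\star\}$. Under $a^\star$, the likelihood ratio is $1+16\eta\,g_1(o_1)g_2(o_2)$, where $g_h(o)=\mathbb E[s_h\mid o_h=o]$. Since $\mathbb E|g_h|\ge1/2$, the two laws are at $\ell_1$ distance at least $4\eta$. Under any other action they coincide.

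Draw the codes uniformly. For two independent draws, $\mathbb E_o[g_hg_h']=2\alpha^2+Z_h/2$, where $Z_1,Z_2$ are independent averages of $q$ uniform signs. Consider $t=\lfloor c/(256\alpha^4\eta^2)\rfloor$ samples of $a^\star$. Their $\chi^2$ divergence from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+256\eta^2\prod_{h}(2\alpha^2+Z_h/2)\Big)^t\le\mathbb E\exp\Big(8c+\frac{cq(Z_1^2+Z_2^2)}4\Big)\le\frac{e^{8c}}{1-c/2}.$$
Here we used $q\ge\alpha^{-4}$ and $\mathbb Ee^{xqZ_h^2}\le(1-2x)^{-1/2}$. For a small constant $c$, the total variation distance is at most $0.1$.

Suppose an algorithm uses at most $(t+1)A/10$ episodes. Under the null, some $a^\star$ is played at most $t$ times with probability $0.9$. Consider the event that this happens and the output is $\eta$-close to the null under $a^\star$. It has probability at least $0.8$ under the null, hence at least $0.7$ under the mixture of alternatives. On this event the output is inaccurate for every alternative, a contradiction. ∎

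### D.2 Proof of Theorem 5

Fix an integer $L\ge3$ with $L>(\gamma+1)/\eta$. Let $m$ be large, and put $b=\lceil m^{\gamma-1}\rceil$. By Behrend (1946), there is a set $\mathcal U\subseteq\{1,\dots,\lfloor m/2\rfloor\}$ of size $k=m^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Set
$$X=m^L,\qquad W=(mb)^L,\qquad D=k^L,\qquad\lambda=\frac1{2L},\qquad\epsilon^2=\frac{WD}{10K\sqrt{Lk}}.$$
For large $m$ we have $32<D\le X\le W$ and $K\ge W^{11}$. Consequently $\epsilon\le W/\sqrt K$ and $\epsilon D\le1$.

We show that no algorithm keeps its CCE-regret at most
$$R^\star=\frac{\lambda\epsilon KD}{512X}=m^{-1/4-o(1)}\sqrt{XWK}$$
with probability $0.9$ on all games of the family. This suffices, because the CE and Nash gaps are at least the CCE gap.

#### Step 1: a random induced matching

The *base graph* has left vertices $\mathbb Z_m$ and right vertices $\mathbb Z_m\times[b]$. Its edges are
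$$e(z,i;u)=\big(z+u,\ (z+2u,i)\big),\qquad(z,i)\in\mathbb Z_m\times[b],\ u\in\mathcal U.$$
An edge determines its parameters. Suppose the left end of $e(z,i;u)$ is adjacent to the right end of $e(z,i;u')$. Then $2u'-u\in\mathcal U$ modulo $m$, which forces $u=u'$. This is the Ruzsa–Szemerédi construction.

Take the $L$-th tensor power of this graph. It has $X$ left vertices and $W$ right vertices. Its edge set $\mathcal E$ consists of the $WD$ sequences of $L$ base edges. Every left vertex has degree $(kb)^L\ge4$.

Attach an independent uniform label in $\mathbb Z_m\times[b]$ to each word over $\mathcal U$ of length less than $L$. For each $(u_1,\dots,u_L)\in\mathcal U^L$, form the edge whose $j$-th coordinate is $e(z,i;u_j)$, where $(z,i)$ is the label of $(u_1,\dots,u_{j-1})$. Let $M$ be the set of these $D$ edges, and let $I$ and $J$ be its sets of left and right ends.

Two distinct words use the same label at the first position where they differ. So the left end of one is not adjacent to the right end of the other. Thus $M$ is a matching, and it contains every edge between $I$ and $J$. Each $e\in\mathcal E$ belongs to $M$ with probability $1/W$.

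**Lemma 8.** Let $M$ and $M'$ be independent, each conditioned to contain a given edge $e$. For $0\le x\le1/k$, we have $\mathbb E\exp(x|M\cap M'|)\le\exp(xLk)$.

*Proof.* Common edges correspond to words whose proper prefixes all have equal labels in the two copies. The conditioning fixes the labels along one path. Every other pair of labels agrees independently with probability $1/(mb)\le1/(2k)$.

Let $N_j$ count the agreeing leaves of an unconditioned subtree of depth $j$, so that $N_0=1$. If $\mathbb E\exp(xN_j)\le\exp(x)$, then
$$\mathbb E\exp(xN_{j+1})\le1+\frac{\exp(xk)-1}{2k}\le1+x\le\exp(x).$$
Finally, $|M\cap M'|$ equals $1$ plus a sum of $L(k-1)$ independent variables of this kind. ∎

#### Step 2: the games

The players are an *actor*, a *guesser* and an *observer*. The observer has one action and zero reward. A game is indexed by $M$ and by a sign $\sigma(x)$ for each left vertex $x$. The horizon is $H=L+2$. Unspecified observations equal $\perp$.

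- **First state.** It is a uniform tuple $(\ell,z,\xi,c)\in[L]\times\mathbb Z_m\times\{\pm1\}\times\{0,1\}$.
- **First observation.** With probability $(1+c)/3$ the episode is *blank*, and the observer sees the state. Otherwise it is *live*, and the actor sees $(x,\varsigma)$. Here $x$ is a uniform left vertex subject to $x_\ell=z$. The sign $\varsigma$ equals $\xi\sigma(x)$ if $x\in I$, and is an independent uniform sign otherwise.
- **First action.** The actor passes or chooses a right vertex $w$. A sign $y$ is drawn with mean $\epsilon\xi\mathbf 1\{w\in J\}$, or with mean zero after a pass. The next state stores $\ell$, $z$, $c$, $y$, either $w_\ell$ or the pass, and two flags. It does not store $\xi$.
- **Reports.** At each of steps $2,\dots,L+1$, the actor and the guesser each name a base edge. Unless she passed, the actor is *caught* if her $\ell$-th edge differs from $(z,w_\ell)$, and she is *guessed* if the two players name the same edge at every step. The flags track these events. The observer sees the state from step $2$ on.
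- **Rewards.** At step $H$, the actor and the guesser see the score
$$Z=\mathbf 1\{\text{passed}\Leftrightarrow c=1\}-\mathbf 1\{\text{caught}\}+\lambda\big(y-\mathbf 1\{\text{guessed}\}\big).$$
They receive $(2+Z)/4$ and $(2-Z)/4$ respectively.

The family also contains the *null game*, in which $I=J=\emptyset$.

The actor's action set consists of the right vertices and the base edges. A base edge played at step $1$ counts as a pass, and a vertex played later counts as a fixed edge. States that cannot occur at step $1$ are shown to the observer there.

Every emission matrix thus has an $S\times S$ diagonal submatrix with entries at least $1/3$, so Assumption 1 holds with $\alpha=1/3$. Each of $S$, $O/X$ and $A/X^\gamma$ lies between $1$ and $C_Lm^{\gamma+1}$, for a constant $C_L$. This gives the stated sizes for large $m$.

#### Step 3: incentives

The guesser's marginal policy amounts to a distribution $q$ on $\mathcal E$. Let $v(\pi_1,q)$ be the expected score when the actor plays $\pi_1$ independently of $q$. For a joint policy with marginals $\pi_1$ and $q$, put
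$$\Gamma=\max_{\pi_1'}v(\pi_1',q)-\min_{q'}v(\pi_1,q').$$
This quantity is convex in the joint policy. The best deviation gains of the actor and the guesser sum to $\Gamma/4$, so the CCE gap is at least $\Gamma/8$.

Call the actor *honest* if she passes in a blank episode, or if in a live episode she chooses $w$ with $(x,w)\in\mathcal E$ and reports that edge. An episode is live with probability $1/2$. In a live episode, $(x,\varsigma)$ is uniform and independent of $(\ell,c)$.

Condition on the actor's deterministic policy and first observation. The first two terms of $Z$ have mean $2/3$ if she is honest. Otherwise their mean is at most $2/3-2\lambda$, because a wrong decision about passing costs $1/3$ and a false report is caught with probability at least $1/L$.

In every game and against every $q$, honest play with a uniform neighbor $w$ earns
$$v_0=\frac23-\frac\lambda{2|\mathcal E|}.$$
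Let $\mathrm{Bad}(q)$ be the set of edges $e$ such that $q(e)>q(e')+\epsilon/2$ for some edge $e'$ with the same left end.

**Lemma 9.** Let $\phi$ be the probability that the actor is dishonest, and let $p_e$ be the probability that she honestly plays the edge $e$. In the null game,
$$\frac\Gamma\lambda\ge\phi+\Big(\max_ep_e-\frac1{2|\mathcal E|}\Big)_++\frac\epsilon4\cdot\frac{|\mathrm{Bad}(q)|}{|\mathcal E|}. \tag{14}$$
In the game $(M,\sigma)$,
$$\Gamma\ge\frac{\lambda\epsilon}{16X}\big(|M\setminus\mathrm{Bad}(q)|-8\big). \tag{15}$$

*Proof.* Consider the null game, and let $r=\max_ep_e-1/(2|\mathcal E|)$. Since $\sum_ep_e\ge1/2-\phi$, we have $r\ge-\phi$. Guessing the most likely edge gives
$$\min_{q'}v(\pi_1,q')\le v_0-\lambda(2\phi+r)\le v_0-\lambda(\phi+r_+).$$
The actor can honestly choose, at each $x$, an edge with least $q$. Relative to $v_0$, this gains $\lambda/2$ times the average over $e$ of $q(e)-\min_{e'}q(e')$, where $e'$ shares the left end of $e$. Each bad edge contributes at least $\epsilon/2$ to that average. This proves (14).

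Now consider the game $(M,\sigma)$. Since $M$ is induced, honest play of $e=(x,w)$ gives $y$ the conditional mean $\epsilon\varsigma\sigma(x)\mathbf 1\{e\in M\}$. Let the guesser use
$$q'(e)=\epsilon\mathbf 1\{e\in M\}+\frac{1-\epsilon D}{|\mathcal E|}.$$
Honest play in a live episode then earns at most $2/3-\lambda(1-\epsilon D)/|\mathcal E|$. Honest play in a blank episode earns $2/3$, and dishonest play earns at most $2/3-\lambda$. Hence $v(\pi_1,q')\le v_0+\lambda\epsilon/(2W)$.

For the actor, start from uniform honest play. For each $e=(x,w)\in M\setminus\mathrm{Bad}(q)$, switch to honest play of $e$ on the observation $(x,\sigma(x))$. This observation has probability $1/(4X)$, and the conditional gain is at least $\lambda(\epsilon-\epsilon/4-\epsilon/2)$. Since $W\ge X$, (15) follows. ∎

#### Step 4: indistinguishability

A *cell* is a pair $(x,w)$, where $w$ is a right vertex and $x$ is a left vertex or $\perp$. There are at most $2W^2$ cells. An episode without a pass visits one cell, with $x=\perp$ if it is blank.

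The only part of the joint trajectory whose conditional law depends on the game is the sign $y\varsigma$ in a live episode, or $y\xi$ in a blank one. Given everything else, it has mean $\epsilon\Delta_{x,w}$, where
$$\Delta_{x,w}=\sigma(x)\mathbf 1\{x\in I,\ w\in J\},\qquad\Delta_{\perp,w}=\mathbf 1\{w\in J\}.$$
We can therefore generate the interaction from one tape of independent signs per cell, together with randomness that does not depend on the game.

Truncate the tapes to length $K/|\mathcal E|$ for cells in $\mathcal E$, and to length $W\sqrt K$ for the others, rounding down. Let $\mathbb P_0$ denote the null game. Let $\mathbb P_e$ denote the mixture with uniform $\sigma$ and with $M$ conditioned to contain $e$.

Put $s=\epsilon^2K/|\mathcal E|=1/(10\sqrt{Lk})$, and let $n_{x,w}$ be the tape lengths. For the truncated tapes,
$$1+\chi^2(\mathbb P_e\,\|\,\mathbb P_0)=\mathbb E\prod_{(x,w)}\big(1+\epsilon^2\Delta_{x,w}\Delta'_{x,w}\big)^{n_{x,w}}\le\exp\Big(\frac{2W^5}{\sqrt K}\Big)\ \mathbb E\exp\Big(\frac{s^2|M\cap M'|}2\Big).$$
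The first factor accounts for the cells outside $\mathcal E$. The second comes from averaging the signs $\sigma(x)\sigma'(x)$, which are independent because edges of $M\cap M'$ have distinct left ends.

By Lemma 8 and $K\ge W^{11}$, the right side is at most $\exp(1/200+o(1))\le1.01$. So the truncated tapes have total variation distance at most $0.05$ under $\mathbb P_e$ and $\mathbb P_0$.

#### Step 5: conclusion

Suppose an algorithm has regret at most $R^\star$ in the null game with probability $0.9$. On that event, the values $\Gamma_t$ of its policies in the null game satisfy $\sum_t\Gamma_t/\lambda\le\epsilon K/64$. Let $\bar q$ be the guesser's average marginal policy. Inequality (14) has two consequences.

- By convexity, $|\mathrm{Bad}(\bar q)|\le|\mathcal E|/16$.
- The conditional probabilities of visiting a given cell sum to at most $K/(2|\mathcal E|)+\epsilon K/64$ if the cell is in $\mathcal E$, and to at most $\epsilon K/64$ otherwise.

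By the Azuma–Hoeffding inequality, with probability $1-o(1)$ no visit count exceeds its sum of conditional probabilities by more than $W\sqrt K/2$. Since $\epsilon K\le W\sqrt K\le K/(2|\mathcal E|)$, the run then stays within the truncated tapes.

Let $\mathcal G_e$ be the event that the run stays within the truncated tapes and $e\notin\mathrm{Bad}(\bar q)$. The average of $\mathbb P_0(\mathcal G_e)$ over $e\in\mathcal E$ is at least $0.89\cdot\frac{15}{16}\ge0.83$. The event depends only on the truncated tapes and the game-independent randomness. By Step 4, the average of $\mathbb P_e(\mathcal G_e)$ is at least $0.78$.

Now run the algorithm on a random game $(M,\sigma)$. Then
$$\mathbb E\,|M\setminus\mathrm{Bad}(\bar q)|\ge\sum_{e\in\mathcal E}\frac{\mathbb P_e(\mathcal G_e)}W\ge0.78D.$$
Since $|M|=D$, we have $|M\setminus\mathrm{Bad}(\bar q)|\ge D/2$ with probability at least $1/2$. On that event, convexity and (15) give
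$$\mathrm{Regret}(K)\ge\frac K8\cdot\frac{\lambda\epsilon}{16X}\Big(\frac D2-8\Big)>R^\star.$$
So the regret exceeds $R^\star$ with probability at least $1/10$, either in the null game or in some game $(M,\sigma)$. ∎
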